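# Global Sensitivity to Independent Priors in Large Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how a posterior responds when all $d$ marginals of an independent prior change at once, nonparametrically, with independence maintained. Suppose each full conditional posterior density is at most $K$ times the prior wherever the prior may change. Allow relative entropy $r/(\kappa K)$ in total and $1/(2K)$ per marginal, where $\kappa$ is either $d$ or an entropy mixing constant of the Gibbs sampler. We prove that the posterior moves by at most $\sqrt{3r}$ in total variation. Our main result is that the posterior mean of any statistic bounded by one is determined, to accuracy $\varepsilon$, by a number of additive prior moments that depends only on $r$ and $\varepsilon$. For fixed $r$ and $\varepsilon$, the global worst case over priors reweighted on a grid can then be approximated from independent draws of the original posterior, in time polynomial in $d$ and the number of grid cells per parameter.

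# 1 Introduction

A researcher who estimates a large Bayesian model usually writes down one prior for each parameter and multiplies them together. A reader may disagree with every one of these marginals. How far could the reported results move if all of them were changed, and can this be learned without estimating the model again?

Ho (2020) approaches prior sensitivity by optimizing a posterior mean over a relative entropy ball of priors, a method he calls relative entropy prior sensitivity (REPS). He singles out two assumptions of convenience, distributional form and independence, and the full ball relaxes both. As a result, the cost of moving the posterior collapses with dimension: in his Gaussian benchmark with $d$ parameters and $T$ observations, it is of order $T^{-d/2}$. His application varies the priors of four parameters at a time.

This paper separates the two assumptions. We keep independence and let every marginal vary. The set of priors is then not convex, and the reduction to one scalar that makes REPS tractable is lost. We show that the problem nevertheless has a low-dimensional structure.

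Two constants set the scale. The first, $K$, bounds the ratio of each full conditional posterior density to the prior on the region where the prior may change. It measures the information about one parameter, and is of order $\sqrt T$ in regular models. The second, $\kappa$, can always be taken equal to $d$, and can be replaced by an entropy mixing constant of the Gibbs sampler. We allow total relative entropy $\mathcal R=r/(\kappa K)$, with at most $1/(2K)$ spent on any one marginal, and prove three results.

1. **Stability.** The posterior moves by at most $\sqrt{3r}$ in total variation. The dependence on $\kappa K$ is sharp.
2. **Dimension reduction.** For each statistic bounded by one, a finite list of additive prior moments determines its posterior mean to accuracy $\varepsilon$ over the whole set. The length of the list depends only on $r$ and $\varepsilon$.
3. **Computation.** For fixed $r$ and $\varepsilon$, the worst case over priors reweighted on a grid can be approximated in polynomial time from independent draws of the original posterior. Under a smoothness condition, the grid restriction can be dropped.

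The second and third results are the main contribution. They hold for every fixed $r$, including values at which the posterior changes substantially. With $\kappa=d$, they require no concavity, unimodality, identification, or normal approximation.

Our application is to Gaussian priors with well-conditioned, strongly log-concave posteriors whose means are bounded. In linear regression, for instance, independent priors at relative entropy $o(T^{-1/2})$ leave the posterior asymptotically unchanged, however $d\le T$ grows.

**Related literature.** Gustafson and Wasserman (1995) show that unrestricted local sensitivity grows like $T^{d/2}$. Owhadi et al. (2015) establish stronger forms of brittleness. The stability bounds of Sprungk (2020) cover all priors, with constants that grow as the marginal data density shrinks relative to the maximized likelihood. Gustafson (1996) studies local changes in marginals, and Müller (2012) studies local parametric changes in large models. Berger and Moreno (1994) impose independence in a global analysis with two parameters. Lavine et al. (1991) instead fix the marginals and vary the dependence.

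The closest recent statistical work is Odnoblyudova et al. (2026), whose nonparametric sensitivity measure splits into a sum over independent components. That measure is a Fisher divergence between posteriors. The range of a posterior mean, which we study, does not split in this way. Among optimization results, Mauá et al. (2012) give an approximation scheme for credal networks with bounded treewidth and boundedly many states. Chen and Mossel (2024) optimize a linear statistic by fixing boundedly many coordinates of a high-temperature Ising model of bounded degree. We impose no graphical structure, allow any bounded statistic, and perturb all coordinates.

Several tools are borrowed. Approximate tensorization of entropy (Caputo et al. (2015)) is a known route to perturbation bounds, as in Lin et al. (2026), and Theorem 1 is a short application of it. We also use the perturbation series of Schweitzer (1968) and Herbst's argument (see Boucheron et al. (2013)). Taylor truncation of partition functions follows Barvinok (2016), and Liu et al. (2025) derive analyticity from Markov chains. Enumeration after a low-rank approximation follows Frieze and Kannan (1999). The steps that appear to be new are a dimension-free Hilbert–Schmidt bound on every derivative of the posterior mean, and its transfer to an entire relative entropy ball.

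**Outline.** Section 2 states the stability and dimension reduction results. Section 3 uses two examples to explain the assumptions. Section 4 calibrates the radius. Section 5 gives the algorithm, and Section 6 treats log-concave posteriors. Section 7 concludes. Proofs are in Appendix A.

# 2 Sensitivity to independent priors

## 2.1 Setting and notation

The parameter is $\theta=(\theta_1,\dots,\theta_d)$, where $\theta_i$ lies in a standard Borel space $\Theta_i$. The original prior is $\pi=\pi_1\otimes\dots\otimes\pi_d$, and the posterior is $p\propto L\pi$ for a likelihood $L$. The data are held fixed. The statistic of interest is a measurable function $\gamma(\theta)$ with $|\gamma|\le1$.

Write $\mathbb E$ for expectation under $p$ and $\mathbb E_i$ for expectation under the full conditional $p(\cdot\mid\theta_{-i})$. For $g\ge0$, let
$$\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb E[g]\log\mathbb E[g].$$
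Define $\operatorname{Ent}_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ using $\mathbb E_i$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{TV}(q,p)=\sup_A|q(A)-p(A)|$.

## 2.2 Setup

**Assumption 1.** There are measurable sets $W_i\subseteq\Theta_i$ and a constant $K\ge1$ such that, for each $i$ and $p$-almost every $\theta_{-i}$,
$$p(A\mid\theta_{-i})\le K\pi_i(A)\quad\text{for all measurable }A\subseteq W_i.\tag{2.1}$$

The set $W_i$ is the region where the $i$th prior may change, and it may be all of $\Theta_i$. For example, suppose $p\propto e^{-V}$ on $\mathbb R^d$ with $\partial_{ii}V\le\beta$. Bounding $V$ above by a quadratic shows that every full conditional density is at most $\sqrt{\beta/2\pi}$. Then (2.1) holds wherever the prior density is at least $K^{-1}\sqrt{\beta/2\pi}$. No convexity is needed.

**Assumption 2.** The constant $\kappa\ge1$ satisfies one of the following:

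(a) $\kappa=d$; or

(b) for all $g\ge0$ with finite entropy,
$$\operatorname{Ent}(g)\le\kappa\sum_{i=1}^d\mathbb E[\operatorname{Ent}_i(g)].\tag{2.2}$$

Case (a) places no restriction on the model. Inequality (2.2) is approximate tensorization of entropy. It implies that each random-scan Gibbs update contracts relative entropy by the factor $1-1/(\kappa d)$. It holds with $\kappa=1$ for independent posteriors.

If $p\propto e^{-V}$ on $\mathbb R^d$ and $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, Ascolani et al. (2024) prove that every distribution $q$ satisfies
$$\frac1d\sum_i\mathrm{KL}(q_{-i}\|p_{-i})\le\Big(1-\frac{\alpha}{\beta d}\Big)\mathrm{KL}(q\|p),\tag{2.3}$$
where $q_{-i}$ is the marginal of $\theta_{-i}$. By the chain rule, this is (2.2) with $\kappa=\beta/\alpha$.

**The set of priors.** Let $\Gamma$ consist of the priors $\tilde\pi=\bigotimes_i\tilde\pi_i$ with $\tilde\pi_i=M_i\pi_i$, $M_i=1$ outside $W_i$, and
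$$\mathrm{KL}(\tilde\pi\|\pi)\le\mathcal R\equiv\frac r{\kappa K},\qquad\max_i\mathrm{KL}(\tilde\pi_i\|\pi_i)\le\frac1{2K}.\tag{2.4}$$
The $M_i$ may be discontinuous or unbounded, and they may vanish. The second constraint is redundant when $r\le\kappa/2$. It prevents a single marginal from deleting the whole posterior, which can cost as little as about $1/K$.

Writing $\tilde p$ for the posterior under $\tilde\pi$, the problem is
$$\sup_{\tilde\pi\in\Gamma}\mathbb E_{\tilde p}[\gamma],\qquad\mathbb E_{\tilde p}[\gamma]=\frac{\mathbb E\big[\gamma\prod_iM_i(\theta_i)\big]}{\mathbb E\big[\prod_iM_i(\theta_i)\big]}.\tag{2.5}$$
Lower bounds follow by changing the sign of $\gamma$.

## 2.3 Main results

**Theorem 1.** *Under Assumptions 1 and 2, every $\tilde\pi\in\Gamma$ satisfies*
$$\mathrm{TV}(\tilde p,p)\le\sqrt{3\kappa K\,\mathrm{KL}(\tilde\pi\|\pi)}\le\sqrt{3r}.\tag{2.6}$$

For larger $r$ this bound is uninformative, and we need to know how the posterior mean varies across $\Gamma$. Call a function *additive* if it is a sum of functions of single parameters.

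**Theorem 2.** *For every $r>0$ and $\varepsilon\in(0,1)$ there is an integer $m=m(r,\varepsilon)$ with the following property. For every model satisfying Assumptions 1 and 2 and every $|\gamma|\le1$, there are bounded additive functions $A_1,\dots,A_m$ such that*
$$\big|\mathbb E_{\tilde p}[\gamma]-\mathbb E_{\tilde p'}[\gamma]\big|\le\max_{j\le m}\big|\mathbb E_{\tilde\pi}[A_j]-\mathbb E_{\tilde\pi'}[A_j]\big|+\varepsilon\tag{2.7}$$
*for all $\tilde\pi,\tilde\pi'\in\Gamma$, with posteriors $\tilde p,\tilde p'$.*

Two readers whose priors lie in $\Gamma$ and agree on these $m$ moments reach the same posterior mean up to $\varepsilon$, however much their marginals otherwise differ. The functions $A_j$ depend on the model, data and statistic, but their number does not. The proof gives $m\le\exp\exp(C(r)/\varepsilon^2)$, which we have not tried to optimize.

**Intuition.** Expand the posterior mean in the distortions $M_i-1$. The coefficient of order $k$ is an array indexed by $k$ pairs of a parameter and a value. A Gibbs update of $\theta_i$ depends on the prior only through $M_i$, so different updates contribute orthogonal parts of this array. Its sum of squares is therefore bounded independently of $d$, which leaves room for only boundedly many important directions.

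The series need not converge on all of $\Gamma$. However, after a common normalization, the numerator and denominator of (2.5) are entire functions with dimension-free growth. This carries the conclusion from a neighborhood of $\pi$ to the whole set.

## 2.4 Extensions

**Credible intervals.** No continuity is required of $\gamma$. Taking $\gamma=\mathbf 1\{\psi(\theta)\le t\}$ covers the posterior distribution function of any quantity $\psi$, such as an impulse response.

**Blocks.** Each $\theta_i$ may be a vector. Dependence within a block is then unrestricted, and $K$ refers to the block.

**Hierarchical priors.** Under a mixture of priors in $\Gamma$, the posterior is a mixture of their posteriors. The value of (2.5) is thus unchanged if we add all such mixtures.

# 3 Two illustrative examples

The first example shows that independence cannot be dropped. The second shows that without a mixing condition, the radius must shrink with $d$.

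## 3.1 Example 1: dependence with unchanged marginals

Let $\pi$ be uniform on $\{-1,1\}^d$, with $d\ge2$. The data reveal that $\theta_2=\dots=\theta_d=1$ and say nothing about $\theta_1$. The assumptions hold with $W_i=\Theta_i$, $K=2$ and $\kappa=1$. By Theorem 1, an independent prior that raises the posterior probability of $\theta_1=1$ from one half to one has relative entropy at least $1/24$.

Now multiply $\pi$ by
$$1+\theta_1\big(\mathbf 1\{\theta_2=\dots=\theta_d=1\}-\mathbf 1\{\theta_2=\dots=\theta_d=-1\}\big).$$
This produces the same posterior change, leaves every prior marginal intact, and costs only $2^{2-d}\log2$. Extreme sensitivity over the full ball can therefore coexist with robustness to the marginals.

## 3.2 Example 2: a second mode

Let $\pi$ be uniform on $[0,1]^d$, with $d\ge2$, and let $I_0,I_1$ be disjoint intervals of length $1/K$. Suppose
$$p=(1-w)\operatorname{Unif}(I_0^d)+w\operatorname{Unif}(I_1^d),\qquad\gamma=\mathbf 1\{\theta\in I_1^d\}.$$
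Assumption 1 holds with $W_i=[0,1]$. Take $\kappa=d$ and $r\le d^2/2$, and set
$$M_i=1+t(\mathbf 1_{I_1}-\mathbf 1_{I_0}),\qquad t=\sqrt{r/2}\,/d.$$
Each marginal costs at most $2t^2/K$, so this prior is in $\Gamma$. It multiplies the posterior odds of the second mode by
$$\Big(\frac{1+t}{1-t}\Big)^d\ge e^{\sqrt{2r}}.$$
With $w=1/2$, the posterior moves by at least $\frac12\tanh\sqrt{r/2}$. This matches (2.6) up to a constant for $r\le1$.

With $w=e^{-\sqrt{2r}}$, the value of (2.5) is at least $1/2$, whereas with $w=0$ it is zero. The laws of $N$ posterior draws in these two cases differ by at most $Nw$ in total variation. A method that learns about $L$ only through such draws, and has error below $1/4$ with probability $0.99$, thus needs $N\ge0.98e^{\sqrt{2r}}$. For arbitrary likelihoods, polynomially many draws cannot suffice once $r/(\log d)^2\to\infty$.

# 4 Quantifying the change in prior

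## 4.1 The scale of the radius

The natural unit for $\mathcal R$ is $1/(\kappa K)$. With one parameter and a concentrated Gaussian likelihood, our $r$ approximately equals the scaled relative entropy in equation (4.4) of Ho (2020). For independent priors, dimension enters this unit only through $\kappa$ and $K$.

The factor $\kappa$ is also needed under Assumption 2(b). Let $\xi,\zeta_1,\dots,\zeta_d$ be independent standard normals. Under $p$, let $\theta_i=\xi+\zeta_i$ for $i\le k$ and $\theta_i=\zeta_i$ otherwise. By (2.3), we can take $\kappa=k+1$. Let each prior density be positive, and equal to $1/K\le1/3$ on $W_i=[-1,1]$.

Put $g(x)=\operatorname{sign}(x)\mathbf 1\{|x|\le1\}$ and $M_i=1+tg$ for $i\le k$. The relative entropy is at most $2kt^2/K$. As $t\downarrow0$,
$$\mathrm{TV}(\tilde p,p)=\frac t2\,\mathbb E\Big|\sum_{i\le k}g(\theta_i)\Big|+O(t^2)\ge\frac{tk}2\,\mathbb E[g(\theta_1)\operatorname{sign}\xi]+O(t^2).$$
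The last expectation is a positive absolute constant, so (2.6) is again sharp up to a constant.

## 4.2 Rule of thumb

For small $r$, the bound can be assembled from one-dimensional calculations. Let $L_i=dp_i/d\pi_i$, where $p_i$ is the marginal posterior of $\theta_i$, and define
$$\sigma_i^2=\min_{c\in\mathbb R}\int_{W_i}\Big(L_i(\theta_i)\big(\mathbb E[\gamma\mid\theta_i]-\mathbb E[\gamma]\big)-c\Big)^2d\pi_i.\tag{4.1}$$

**Proposition 1.** *Under Assumptions 1 and 2, if $r\le1/2$, then for an absolute constant $C$,*
$$\bigg|\sup_{\tilde\pi\in\Gamma}\mathbb E_{\tilde p}[\gamma]-\mathbb E[\gamma]-\sqrt{2\mathcal R\textstyle\sum_i\sigma_i^2}\bigg|\le Cr.\tag{4.2}$$

The $\sigma_i$ are local diagnostics of the kind studied by Gustafson (1996). The proposition says that combining them as a root sum of squares gives the global bound, with a remainder that is uniform across models.

# 5 Implementation

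## 5.1 Computing the worst case

Partition each $W_i$ into at most $n$ cells of positive prior probability. Let $\Gamma_n$ consist of the priors in $\Gamma$ whose $M_i$ are constant on cells.

**Theorem 3.** *Fix $r>0$ and $\varepsilon\in(0,1)$, and let Assumptions 1 and 2 hold with known $K$ and $\kappa$. For an integer $\ell\le C(r)+\log_2(1/\varepsilon)$, Algorithm 1 uses at most $C(r,\varepsilon)(nd)^{2\ell}$ independent posterior draws and runs in time polynomial in $nd$ and the length of its input. It returns a number $\hat\gamma$ and a prior in $\Gamma_n$. With probability at least $0.99$, both $\hat\gamma$ and the posterior mean under that prior are within $\varepsilon$ of $\sup_{\Gamma_n}\mathbb E_{\tilde p}[\gamma]$.*

The constants $\ell,B,\Lambda,\delta$ below depend only on $r$ and $\varepsilon$, and are chosen in Appendix A.7.

> **Algorithm 1:** Worst-case independent prior
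>
> **Input:** Prior cell probabilities; $K,\kappa,r,\varepsilon$; posterior draws and their values of $\gamma$.
>
> 1. For each event that assigns at most $\ell$ parameters to given cells, average its indicator, and $\gamma$ times its indicator, over the draws.
> 2. From these averages, estimate the Taylor coefficients of (2.5) up to order $\ell$. Form an approximation $\hat\Delta$ to (2.5) as a ratio of two polynomials of degree $\ell$.
> 3. Let $P$ project onto the singular vectors of the estimated coefficients with singular values above $\delta$.
> 4. For each $y$ in a $\delta$-net of the ball of radius $\Lambda$ in the range of $P$, find the prior in $\Gamma_n$ with all $M_i\le1+B$ whose projected distortion is closest to $y$.
>
> **Output:** The candidate with the largest $\hat\Delta$, and that value.

Each problem in step 4 is convex in $(M_1,\dots,M_d)$, and the number of these problems is bounded independently of the model. The likelihood is never evaluated. For arbitrary likelihoods, Example 2 shows that the admissible radius is optimal up to a factor of order $(\log d)^2$. The constants are large, so Theorem 3 establishes tractability without providing a tuned procedure.

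## 5.2 Removing the grid

**Lemma 1.** *Under Assumption 1, suppose that for each $i$ and almost every $\theta_{-i}$, both $\gamma$ and the density ratio $p(\theta_i\mid\theta_{-i})/(K\pi_i(\theta_i))$ vary by at most $\omega$ as $\theta_i$ ranges over any one cell. Then the suprema over $\Gamma$ and $\Gamma_n$ differ by at most $72dK\omega$.*

If the $W_i$ are bounded intervals and these functions are Lipschitz, it suffices to take $n$ polynomial in $d$, $K$, $1/\varepsilon$, the interval lengths and the Lipschitz constants. Theorem 3 then applies to the nonparametric problem (2.5).

# 6 Application: log-concave posteriors

Let $\pi=\mathcal N(0,I_d)$ and $p\propto e^{-V}$, where $\alpha I\preceq\nabla^2V\preceq\beta I$ and $\alpha\ge1$. Suppose each posterior mean $\bar\theta_i$ satisfies $|\bar\theta_i|\le\nu$. By Section 2.2, the assumptions hold with
$$W_i=[-\nu-1,\nu+1],\qquad K=\sqrt\beta\,e^{(\nu+1)^2/2},\qquad\kappa=\beta/\alpha.\tag{6.1}$$

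When the data are informative, the prior tails may vary as well. Let $\Gamma^*$ consist of all independent priors satisfying (2.4), with no restriction outside the $W_i$.

**Proposition 2.** *In this setting, suppose $\alpha\ge16$ and put $\eta=d\sqrt\beta\,e^{\nu^2-\alpha/16}$. Then Theorems 1–3 and Lemma 1 hold for $\Gamma^*$ with an additional error of at most $C(r)\eta$. In Theorem 3 and Lemma 1, the complement of $W_i$ is one extra cell, on which no smoothness is required.*

Consider a linear regression with $T$ observations, standard normal errors and design matrix $\mathbf X$, so that $\nabla^2V=I+\mathbf X'\mathbf X$. Suppose $\nu$ is fixed and the eigenvalues of $\mathbf X'\mathbf X/T$ stay in a compact subset of $(0,\infty)$. Then $\kappa=O(1)$ and $K$ is of order $\sqrt T$. Since $d\le T$, we also have $\eta\to0$.

It follows that $\mathrm{TV}(\tilde p,p)\to0$ uniformly over independent priors within relative entropy $o(T^{-1/2})$. This is the rate that Ho (2020) finds for a single parameter. At any fixed multiple of $T^{-1/2}$, subject to the cap in (2.4), boundedly many prior moments determine a given posterior probability to any fixed accuracy.

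# 7 Conclusion

Distributional form and independence play very different roles in a large model. Relaxing independence can overturn a conclusion at an exponentially small cost. If independence is kept, the relevant radius is $1/(\kappa K)$. On the sets (2.4), the posterior mean of a bounded statistic is approximately a function of boundedly many prior moments, and its extremes over a grid can be approximated from draws of the original posterior.

Our results require bounded statistics and known bounds on $K$ and $\kappa$. Finding the smallest possible $m(r,\varepsilon)$, and an algorithm with practical constants, are natural next steps.

# References

Ascolani, F., H. Lavenant, and G. Zanella (2024). Entropy Contraction of the Gibbs Sampler under Log-Concavity. *arXiv:2410.00858*.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Berger, J. and E. Moreno (1994). Bayesian Robustness in Bidimensional Models: Prior Independence. *Journal of Statistical Planning and Inference 40*, 161–176.

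Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Caputo, P., G. Menz, and P. Tetali (2015). Approximate Tensorization of Entropy at High Temperature. *Annales de la Faculté des Sciences de Toulouse 24*(4), 691–716.

Chen, Z. and E. Mossel (2024). Influence Maximization in Ising Models. *arXiv:2309.05206*.

Frieze, A. and R. Kannan (1999). Quick Approximation to Matrices and Applications. *Combinatorica 19*(2), 175–220.

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gustafson, P. (1996). Local Sensitivity of Inferences to Prior Marginals. *Journal of the American Statistical Association 91*, 774–781.

Gustafson, P. and L. Wasserman (1995). Local Sensitivity Diagnostics for Bayesian Inference. *The Annals of Statistics 23*(6), 2153–2167.

Ho, P. (2020). Global Robust Bayesian Analysis in Large Models. *Federal Reserve Bank of Richmond Working Paper 20-07*.

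Lavine, M., L. Wasserman, and R. L. Wolpert (1991). Bayesian Inference with Specified Prior Marginals. *Journal of the American Statistical Association 86*, 964–971.

Lin, N., A. Smith, and Y. Q. Zhao (2026). Second-Order Perturbation Bounds for Gibbs Samplers under Strong Spatial Mixing. *arXiv:2609.13495*.

Liu, J., C. Wang, Y. Yin, and Y. Yu (2025). Phase Transitions via Complex Extensions of Markov Chains. *Proceedings of the ACM Symposium on Theory of Computing*.

Mauá, D. D., C. P. de Campos, and M. Zaffalon (2012). Updating Credal Networks Is Approximable in Polynomial Time. *International Journal of Approximate Reasoning 53*(8), 1183–1199.

Müller, U. K. (2012). Measuring Prior Sensitivity and Prior Informativeness in Large Bayesian Models. *Journal of Monetary Economics 59*(6), 581–597.

Odnoblyudova, A., C. Dellaporta, and F.-X. Briol (2026). FDsens+: Tractable Bayesian Global Sensitivity with Nonparametric Neighbourhoods. *arXiv:2612.38941*.

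Owhadi, H., C. Scovel, and T. Sullivan (2015). On the Brittleness of Bayesian Inference. *SIAM Review 57*(4), 566–582.

Schweitzer, P. J. (1968). Perturbation Theory and Finite Markov Chains. *Journal of Applied Probability 5*(2), 401–413.

Sprungk, B. (2020). On the Local Lipschitz Stability of Bayesian Inverse Problems. *Inverse Problems 36*(5), 055015.

# Appendix

## A Proofs

Throughout, $C$ denotes a constant that depends only on $r$, is nondecreasing in $r$, and may change between appearances.

### A.1 Preliminaries

Let $\Omega$ be the disjoint union of the $W_i$, with measure $\mu$ equal to $K\pi_i$ on $W_i$. A function $f$ on $\Omega$ is a tuple $(f_1,\dots,f_d)$, and we extend each $f_i$ by zero outside $W_i$. Put
$$M_f=\prod_i(1+f_i(\theta_i)),\qquad\Delta(f)=\frac{\mathbb E[\gamma M_f]}{\mathbb E[M_f]}.$$
For $f\ge-1$, write $p_f\propto M_fp$.

For nonnegative $u$ on $\Omega$ and nonnegative $g_i$ on $\Theta_i$,
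$$\mathbb E_i[u_i]\le\int u_i\,d\mu,\qquad\mathbb E\Big[\prod_ig_i(\theta_i)\Big]\le\prod_i\operatorname{ess\,sup}\mathbb E_i[g_i].\tag{A.1}$$
The first inequality is Assumption 1. The second follows by conditioning on $\theta_{-i}$ to remove one factor at a time, and holds for any distribution.

Let $\phi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$. Elementary calculus gives
$$\tfrac13\min(x^2,|x|)\le\phi(x)\le x^2,\qquad\phi(x)\ge\tfrac12x\log B\ \text{ for }x\ge B\ge e^2.\tag{A.2}$$
Set $r_i(f)=\int\phi(f_i)\,d\mu$ and define the convex set
$$\mathcal C=\Big\{f\ge-1:\ \max_ir_i(f)\le\tfrac12,\ \ \kappa\sum_ir_i(f)\le r\Big\}.$$
Under $f_i=M_i-1$, the set $\Gamma$ corresponds to those $f\in\mathcal C$ with $\int f_i\,d\mu=0$ for all $i$. For these, $r_i(f)=K\,\mathrm{KL}(\tilde\pi_i\|\pi_i)$.

For $f\in\mathcal C$, Jensen's inequality and (A.1) give $\phi(\mathbb E_if_i)\le1/2<\phi(-5/6)$. Hence
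$$\mathbb E_i[1+f_i]\ge1/6.\tag{A.3}$$
In particular, $0<\mathbb E[M_f]<\infty$.

For real or complex $f\in L^1(\mu)$, define
$$\|f\|_1=\int|f|\,d\mu,\qquad\|f\|_2^2=\kappa\int|f|^2d\mu,\qquad\|f\|=\inf_{f=b+s}\big(\|b\|_2+\|s\|_1\big).$$
Let $H$ be the real Hilbert space with norm $\|\cdot\|_2$. It is the orthogonal sum of the spaces $H_i$ of functions supported on $W_i$. Tensor powers of $H$ carry the Hilbert–Schmidt norm.

For $B\ge e^2$, write $f^B=\min(f,B)$. If $f\in\mathcal C$, then $f^B\in\mathcal C$, and (A.2) gives
$$\|f\|\le\rho\equiv\sqrt{3r}+3r,\qquad\|f-f^B\|_1\le\frac{2r}{\log B},\qquad\|f^B\|_2\le\Lambda\equiv\max(1,\sqrt{3Br}).\tag{A.4}$$
For the first bound, split $f$ according to whether $|f|\le1$.

### A.2 Stability

*Proof of Theorem 1.* We show that $\mathrm{TV}(p_f,p)^2\le3\kappa\sum_ir_i(f)$ for all $f\in\mathcal C$.

Suppose Assumption 2(b) holds. Let $g\ge-1$ satisfy $\int\phi(g)\,d\mu<\infty$ and $\mathbb E_i[1+g_i]\ge c>0$. Since $\operatorname{Ent}_i(1+g_i)=\mathbb E_i\phi(g_i)-\phi(\mathbb E_ig_i)\le r_i(g)$,
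$$\operatorname{Ent}_i(M_g)\le r_i(g)\prod_{j\ne i}(1+g_j)\le\frac{r_i(g)}c\,\mathbb E_i[M_g].$$
Therefore
$$\mathrm{KL}(p_g\|p)=\frac{\operatorname{Ent}(M_g)}{\mathbb E[M_g]}\le\frac\kappa c\int\phi(g)\,d\mu.\tag{A.5}$$
Take $g=f$ and $c=1/6$, and apply Pinsker's inequality.

Suppose instead that $\kappa=d$. Let $q_i\propto\prod_{j\le i}(1+f_j)\,p$. The $i$th full conditional of $q_{i-1}$ is that of $p$. Hence (A.1) and (A.3) give
$$\mathrm{KL}(q_i\|q_{i-1})\le\frac{\mathbb E_{q_{i-1}}[\phi(f_i)]}{\mathbb E_{q_{i-1}}[1+f_i]}\le6r_i(f).$$
By Pinsker's inequality and Cauchy–Schwarz,
$$\mathrm{TV}(q_d,q_0)\le\sum_i\sqrt{3r_i(f)}\le\Big(3d\sum_ir_i(f)\Big)^{1/2}.\qquad\square$$

### A.3 Growth bounds

Normalize the denominator and numerator of $\Delta$ as
$$Z(f)=e^{-\sum_i\mathbb Ef_i}\,\mathbb E[M_f],\qquad Y(f)=e^{-\sum_i\mathbb Ef_i}\,\mathbb E[\gamma M_f].$$

**Lemma 2.** *For complex $f\in L^1(\mu)$, both $|Z(f)|$ and $|Y(f)|$ are at most $\exp(7\|f\|+33\|f\|^2)$. For $f\in\mathcal C$, we have $Z(f)\ge e^{-6r}$.*

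*Proof.* Write $f=b+s$. If $\kappa=d$, then (A.1) and Cauchy–Schwarz give
$$\sum_i\operatorname{ess\,sup}\mathbb E_i|f_i|\le\|b\|_2+\|s\|_1.$$
Thus $\mathbb E|M_f|\le e^{\|f\|}$ and $|\sum_i\mathbb Ef_i|\le\|f\|$, which proves the upper bound in this case.

Under Assumption 2(b), move $b\mathbf 1\{|b|>1/2\}$ into $s$. This adds at most $2\|b\|_2^2$ to $\|s\|_1$ and leaves $|b|\le1/2$. Put $h=\log|1+b|$ and $\xi=\sum_ih_i(\theta_i)$. Then
$$\tfrac12\le e^h\le\tfrac32,\qquad|h|\le2|b|,\qquad h\le\operatorname{Re}b+\tfrac12|b|^2.$$
For $0<\lambda\le1$, the function $g=e^{\lambda h}-1$ satisfies $|g|\le3\lambda|b|$ and $1+g\ge1/2$. By (A.2) and (A.5),
$$\lambda^2\frac d{d\lambda}\Big(\frac1\lambda\log\mathbb Ee^{\lambda\xi}\Big)=\mathrm{KL}(p_g\|p)\le18\lambda^2\|b\|_2^2.$$
Dividing by $\lambda^2$ and integrating gives
$$\log\mathbb Ee^\xi\le\mathbb E\xi+18\|b\|_2^2\le\operatorname{Re}\sum_i\mathbb Eb_i+19\|b\|_2^2.$$

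Next, $|1+f|\le e^h(1+2|s|)$. The full conditionals of the distribution proportional to $e^\xi p$ are at most three times those of $p$. Applying (A.1) to that distribution yields $\mathbb E|M_f|\le\mathbb E[e^\xi]\,e^{6\|s\|_1}$. Also $|\sum_i\mathbb Es_i|\le\|s\|_1$. In terms of the original decomposition, we obtain
$$e^{-\operatorname{Re}\sum_i\mathbb Ef_i}\,\mathbb E|M_f|\le\exp\big(7\|s\|_1+33\|b\|_2^2\big).$$
Taking the infimum proves the upper bound.

For the lower bound, let $f\in\mathcal C$ and $z(t)=\log\mathbb E[M_{tf}]$. For $0<t<1$, the variables $u_i=f_i/(1+tf_i)$ are bounded, and
$$z''(t)=\operatorname{Var}_{p_{tf}}\Big(\sum_iu_i\Big)-\sum_i\mathbb E_{p_{tf}}[u_i^2].$$
Under $p_{tf}$, the conditional mean of $u_i^2$ given $\theta_{-i}$ is $\mathbb E_i[f_i^2/(1+tf_i)]/\mathbb E_i[1+tf_i]$. By (A.1) and (A.3),
$$z''(t)\ge-6\int\frac{f^2}{1+tf}\,d\mu.$$
Since $\int_0^1(1-t)\frac{x^2}{1+tx}\,dt=\phi(x)$, Taylor's formula gives
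$$\log Z(f)=z(1)-z(0)-z'(0)\ge-6\sum_ir_i(f)\ge-6r.\qquad\square$$

On each finite-dimensional complex affine subspace, $Z$ and $Y$ are entire. Lemma 2 and Cauchy's estimates bound their first two derivatives by $C$, in the norm $\|\cdot\|$, on the ball $\|f\|\le2\rho$. Since $\Delta=Y/Z$, the quotient rule gives
$$|\Delta'(f)[u]|\le C\|u\|,\qquad|\Delta''(f)[u,v]|\le C\|u\|\,\|v\|\qquad(f\in\mathcal C).\tag{A.6}$$

### A.4 Taylor coefficients

**Lemma 3.** *There are symmetric tensors $Q_k\in H^{\otimes k}$ with $\|Q_k\|\le2^k$ such that $\Delta(f)=\sum_{k\ge0}\langle Q_k,f^{\otimes k}\rangle$ for $f$ near zero in $H$.*

*Proof.* Symmetrization does not increase the norm, so we need not construct symmetric tensors.

**Case (a).** Let $S$ be a set of $k$ indices. By (A.1), the posterior of $\theta_S$, restricted to $\prod_{i\in S}W_i$, has a density $q_S\le1$ with respect to $\mu^{\otimes k}$. Thus $\int q_S^2\le1$. The form $f\mapsto\mathbb E\prod_{i\in S}f_i$ is therefore represented by a tensor in $\bigotimes_{i\in S}H_i$ with squared norm at most $d^{-k}$.

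Different sets $S$ give orthogonal tensors. Hence the part of $\mathbb E[M_f]$ of degree $k$ is represented by a tensor $D_k$ with $\|D_k\|^2\le\binom dkd^{-k}\le1$. The same argument represents the part of $\mathbb E[\gamma M_f]$ of degree $k$ by a tensor $D_k^\gamma$ of norm at most one. The coefficients of the ratio satisfy
$$Q_k=D_k^\gamma-\sum_{j=1}^kD_j\otimes Q_{k-j}.$$
By induction, $\|Q_k\|\le1+\sum_{j<k}2^j=2^k$.

**Case (b).** Let $\mathcal L=\sum_i(I-\mathbb E_i)$, a bounded self-adjoint operator on $L^2(p)$. Apply (2.2) to $1+tg$ for bounded $g$ and let $t\to0$. By density,
$$\operatorname{Var}(g)\le\kappa\sum_i\mathbb E\operatorname{Var}_i(g)=\kappa\,\mathbb E[g\mathcal Lg]\qquad(g\in L^2(p)).$$
So $\mathcal L$ is invertible on functions of mean zero, with inverse of norm at most $\kappa$. Put $Gu=\mathcal L^{-1}(u-\mathbb Eu)$. Then
$$\sum_i\mathbb E\operatorname{Var}_i(Gu)=\mathbb E[(u-\mathbb Eu)Gu]\le\kappa\,\mathbb E[u^2].\tag{A.7}$$

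For small $f\in H$, we have $M_f\in L^2(p)$ by (A.1), and $\mathbb E[M_f]\neq0$. Define the bounded functional $\mathbb E^f[g]=\mathbb E[M_fg]/\mathbb E[M_f]$. Conditioning on $\theta_{-i}$ shows that
$$\mathbb E^f[g]=\mathbb E^f\bigg[\frac{\mathbb E_i[(1+f_i)g]}{1+\mathbb E_if_i}\bigg]=\mathbb E^f\bigg[\mathbb E_ig+\frac{\operatorname{Cov}_i(f_i,g)}{1+\mathbb E_if_i}\bigg].$$
This identity does not require $M_f\ge0$. Sum over $i$ and take $g=Gu$ to obtain
$$\mathbb E^f[u]=\mathbb E[u]+\mathbb E^f[J_fu],\qquad J_fu=\sum_{j\ge1}\sum_i(-\mathbb E_if_i)^{j-1}\operatorname{Cov}_i(f_i,Gu).\tag{A.8}$$

Fix $\theta$. By (A.1) and Cauchy–Schwarz, the linear forms $f\mapsto\mathbb E_if_i$ and $f\mapsto\operatorname{Cov}_i(f_i,Gu)$ are represented by vectors $x_i(\theta),y_i(\theta)\in H_i$ with
$$\|x_i\|_2^2\le1/\kappa\le1,\qquad\|y_i\|_2^2\le\operatorname{Var}_i(Gu)/\kappa.$$
The term of degree $j$ in $J_fu$ is $\langle U_ju,f^{\otimes j}\rangle$, where
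$$U_ju=\sum_i(-x_i)^{\otimes(j-1)}\otimes y_i.$$
The summands lie in the mutually orthogonal spaces $H_i^{\otimes j}$. By (A.7),
$$\mathbb E\|U_ju\|^2\le\frac1\kappa\sum_i\mathbb E\operatorname{Var}_i(Gu)\le\mathbb E[u^2].$$
Thus $U_j$ is a contraction from $L^2(p)$ to $L^2(p;H^{\otimes j})$. Acting on each coordinate of an orthonormal basis, it is also a contraction from $L^2(p;H^{\otimes l})$ to $L^2(p;H^{\otimes(l+j)})$ for every $l$.

In particular, the operator norm of $J_f$ is at most $\|f\|_2/(1-\|f\|_2)$. For small $f$, we may iterate (A.8) and rearrange the absolutely convergent series $\Delta(f)=\sum_{l\ge0}\mathbb E[J_f^l\gamma]$. This gives $Q_0=\mathbb E\gamma$ and
$$Q_k=\sum_{l\ge1}\ \sum_{\substack{j_1+\dots+j_l=k\\ j_1,\dots,j_l\ge1}}\mathbb E[U_{j_l}\cdots U_{j_1}\gamma].$$
There are $2^{k-1}$ terms, each of norm at most one. $\square$

The next lemma shows that these coefficients control the derivative throughout $\mathcal C$, even where their series diverges.

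**Lemma 4.** *For $f\in\mathcal C\cap H$, $v\in H$ and $\ell\ge1$,*
$$|\Delta'(f)[v]|\le C\Big(2^{-\ell}\|v\|+\sum_{k=1}^\ell k\,\big|\langle Q_k,v\otimes f^{\otimes(k-1)}\rangle\big|\Big).\tag{A.9}$$

*Proof.* Consider the entire function
$$F(z)=Z(zf)\,Y'(zf)[v]-Y(zf)\,Z'(zf)[v].$$
Since $\|f\|\le\rho$, we have $|F(z)|\le C\|v\|$ for $|z|\le2$. Its Taylor coefficients of order at least $\ell$ therefore have absolute sum at most $C2^{-\ell}\|v\|$.

For small real $z$, Lemma 3 gives
$$F(z)=Z(zf)^2\sum_{k\ge1}kz^{k-1}\langle Q_k,v\otimes f^{\otimes(k-1)}\rangle.$$
The function $Z(zf)^2$ is bounded by $C$ on $|z|\le2$, so its coefficients have absolute sum at most $C$. Hence the coefficients of $F$ of order below $\ell$ have absolute sum at most $C$ times the sum in (A.9).

Finally, $F(1)=Z(f)^2\Delta'(f)[v]$ and $Z(f)\ge e^{-6r}$. $\square$

### A.5 Dimension reduction

*Proof of Theorem 2.* By (A.4), (A.6) and convexity of $\mathcal C$, we can choose $B=e^{C/\varepsilon}$ so that, for all $f,u\in\mathcal C$,
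$$\big|\Delta'(f)[u]-\Delta'(f^B)[u^B]\big|\le\varepsilon/8.\tag{A.10}$$
Let $\mathcal C_B=\{f\in\mathcal C:f\le B\}$, which lies in the ball of radius $\Lambda$ in $H$. For $f\in\mathcal C_B$, let $g_f\in H$ represent $\Delta'(f)$. By (A.6), $\|g_f\|_2\le C$.

View $Q_k$ as an operator from $H^{\otimes(k-1)}$ to $H$. By Lemma 3, at most $4^k/\delta^2$ of its singular values exceed $\delta$. Let $P$ be the orthogonal projection onto the span of the corresponding singular vectors in $H$, for $1\le k\le\ell$. Its rank is at most $4^{\ell+1}/\delta^2$. Applying (A.9) to unit vectors $v$ with $Pv=0$ gives
$$\|(I-P)g_f\|_2\le C\big(2^{-\ell}+\ell^2\Lambda^\ell\delta\big)\qquad(f\in\mathcal C_B).$$
Choose $\ell\le C/\varepsilon$, and then $\delta\ge e^{-C/\varepsilon^2}$, to make this at most $\varepsilon/(16\Lambda)$.

Take a maximal family $f^{(1)},\dots,f^{(m)}\in\mathcal C_B$ whose vectors $Pg_{f^{(j)}}$ are more than $\varepsilon/(8\Lambda)$ apart. A volume comparison gives
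$$m\le(C\Lambda/\varepsilon)^{\operatorname{rank}P}\le\exp\exp(C/\varepsilon^2).$$
Every $g_f$ with $f\in\mathcal C_B$ is within $\varepsilon/(4\Lambda)$ of some $g_{f^{(j)}}$. Applying (A.10) at $f$ and at $f^{(j)}$, we find that for each $f\in\mathcal C$ there is a $j$ with
$$\sup_{u\in\mathcal C}\big|\Delta'(f)[u]-\Delta'(f^{(j)})[u]\big|\le\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8=\frac\varepsilon2.\tag{A.11}$$

By (A.6), $\Delta'(f^{(j)})$ is a bounded functional on $L^1(\mu)$. It thus equals $u\mapsto\int a_ju\,d\mu$ for a bounded function $a_j=(a_{j1},\dots,a_{jd})$. Define
$$A_j(\theta)=K\sum_ia_{ji}(\theta_i).$$
If $u,u'\in\mathcal C$ correspond to $\tilde\pi,\tilde\pi'$, then
$$\Delta'(f^{(j)})[u-u']=\mathbb E_{\tilde\pi}[A_j]-\mathbb E_{\tilde\pi'}[A_j].$$
By the mean value theorem, $\Delta(u)-\Delta(u')=\Delta'(f)[u-u']$ for some $f\in\mathcal C$. Applying (A.11) to $u$ and to $u'$ proves (2.7). $\square$

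### A.6 Rule of thumb

*Proof of Proposition 1.* Let $u_i$ be the expression inside the square in (4.1) at the minimizing $c$, extended by zero outside $W_i$. Then $\int u_i\,d\pi_i=0$ and $|u_i|\le4K$. For $f$ corresponding to a prior in $\Gamma$,
$$\Delta'(0)[f]=\sum_i\int u_if_i\,d\pi_i.$$
By (A.4) and (A.6), this differs from $\Delta(f)-\Delta(0)$ by at most $C\rho^2\le Cr$. The constant is absolute because $r\le1/2$. It remains to maximize the linear term. Put $\sigma^2=\sum_i\sigma_i^2$. We may assume $\sigma>0$.

Use $xy\le\phi(x)+e^y-1-y$ and $e^y-1-y\le y^2/(2-2|y|/3)$ for $|y|<3$. With $1/\lambda=4K/3+\sigma/\sqrt{2\mathcal R}$, these give
$$\Delta'(0)[f]\le\frac{\mathcal R}\lambda+\frac{\lambda\sigma^2}{2(1-4K\lambda/3)}=\sigma\sqrt{2\mathcal R}+\frac43K\mathcal R.$$

Conversely, take $f=\lambda u$ with $1/\lambda=4K+\sigma/\sqrt{2\mathcal R}$. Since $\phi(x)\le x^2/(2-2|x|)$ for $|x|<1$, the relative entropy is at most $\mathcal R\le1/(2K)$. This prior is in $\Gamma$, and
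$$\Delta'(0)[f]=\lambda\sigma^2\ge\sigma\sqrt{2\mathcal R}-8K\mathcal R.$$
The result follows from $K\mathcal R\le r$. $\square$

### A.7 Computation

*Proof of Theorem 3.* Let $H^{(n)}\subseteq H$ be the space of functions constant on cells. Let $\mathcal F\subset H^{(n)}$ be the compact convex set of distortions $f\le B$ corresponding to priors in $\Gamma_n$. Its elements satisfy $\|f\|_2\le\Lambda$.

**Truncation.** Given a prior in $\Gamma_n$, cap the positive part of each $f_i$ at $B$ and scale down the negative part to restore mean zero. The result lies pointwise between $0$ and $f$, so it belongs to $\mathcal F$. By (A.4), it is within $4r/\log B$ of $f$ in $\|\cdot\|_1$. By (A.6), we can choose $B=e^{C/\varepsilon}$ so that restricting to $\mathcal F$ loses at most $\varepsilon/5$.

**Estimation.** The functions $\mathbf 1_c/\sqrt{\kappa\mu(c)}$, for cells $c$, form an orthonormal basis of $H^{(n)}$. By (A.1), a product of basis functions of distinct parameters has posterior second moment at most one. So does its product with $\gamma$. There are at most $2(nd+1)^\ell$ such variables with at most $\ell$ factors. By Chebyshev's inequality, $N=\lceil200(nd+1)^\ell/\tau^2\rceil$ draws estimate all their means within $\tau\le1$, with probability at least $0.99$. We work on this event.

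Each entry of a Taylor tensor of $Z$, $Y$ or $\Delta$ on $H^{(n)}$, of order at most $\ell$, is a polynomial in these means. It involves at most $\ell$ basis functions, so its degree, coefficients and number of terms are bounded in terms of $\ell$. The means lie in $[-1,1]$. Substituting the sample averages thus gives tensors with Hilbert–Schmidt error at most $C_\ell\,\tau(nd)^{\ell/2}$. Choose $\tau$ to make this at most $\delta\le1$. Then $N\le C_{\ell,\delta}(nd)^{2\ell}$.

Let $\hat Z$ and $\hat Y$ be the estimated Taylor polynomials of degree $\ell$, and put $\hat\Delta=\hat Y/\hat Z$. Cauchy's estimate on $|z|\le2$ shows that, on $\mathcal F$,
$$|\hat Z-Z|,\ |\hat Y-Y|\le C2^{-\ell}+(\ell+1)\Lambda^\ell\delta.\tag{A.12}$$

**Search.** The estimates $\hat Q_k$ have norm at most $2^k+1$, so the rank of $P$ is bounded in terms of $\ell$ and $\delta$. Splitting $v=Pv+(I-P)v$ gives, for $v\in H^{(n)}$ and $f\in\mathcal F$,
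$$\big|\langle Q_k,v\otimes f^{\otimes(k-1)}\rangle\big|\le\Lambda^{k-1}\big(2^k\|Pv\|_2+2\delta\|v\|_2\big).$$

For each point $y$ of the net, find $f_y\in\mathcal F$ minimizing $\|Pf-y\|_2$ to accuracy $\delta$. This is a convex program in at most $nd$ variables. Within the subspace where each $f_i$ has mean zero, $\mathcal F$ contains the ball about zero of radius $\min(1/2,\sqrt r,\min_c\sqrt{\kappa\mu(c)})$ and lies in the ball of radius $\Lambda$. The ellipsoid method therefore solves it in polynomial time (Grötschel et al. (1988)).

Let $f^*$ maximize $\Delta$ on $\mathcal F$, and take $y$ within $\delta$ of $Pf^*$. Then $v=f_y-f^*$ satisfies $\|Pv\|_2\le3\delta$, $\|v\|_2\le2\Lambda$ and $\|v\|\le2\rho$. Integrating (A.9) along the segment gives
$$|\Delta(f_y)-\Delta(f^*)|\le C\big(2^{-\ell}+\ell^2(2\Lambda)^\ell\delta\big).\tag{A.13}$$

Choose $\ell\le C+\log_2(1/\varepsilon)$, and then $\delta=\delta(r,\varepsilon)$, so that (A.13) is at most $\varepsilon/5$ and $|\hat\Delta-\Delta|\le\varepsilon/5$ on $\mathcal F$. The latter is possible by (A.12) and $Z\ge e^{-6r}$. The returned prior is then within $4\varepsilon/5$ of optimal over $\Gamma_n$, and the reported value is within $\varepsilon$. The size of the net is bounded in terms of $r$ and $\varepsilon$, and all other steps operate on arrays of polynomial size. $\square$

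*Proof of Lemma 1.* Replace each $f_i$ by its $\pi_i$-average $\bar f_i$ on each cell, one parameter at a time. By Jensen's inequality, no marginal relative entropy increases. At step $i$, the posterior mean is $\mathbb E_q[\gamma(1+f_i)]/\mathbb E_q[1+f_i]$, where $q$ has the same $i$th full conditional as $p$. The denominator is at least $1/6$.

The difference $f_i-\bar f_i$ integrates to zero on each cell and has $L^1(\mu)$ norm at most $4K$. The conditional density with respect to $\mu$ is at most one and varies by at most $\omega$ on a cell. Its product with $\gamma$ varies by at most $2\omega$. So the denominator changes by at most $4K\omega$, the numerator by at most $8K\omega$, and the ratio by at most $72K\omega$. Sum over $i$. $\square$

### A.8 Unrestricted tails

*Proof of Proposition 2.* For $\tilde\pi\in\Gamma^*$, write $M_i=1+f_i+u_i$, where $f_i$ is supported on $W_i$ and $u_i$ on its complement. Then $f\in\mathcal C$ and $\int|u_i|\,d\pi_i\le2$. We show that
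$$\mathrm{TV}(\tilde p,p_f)\le C\eta.\tag{A.14}$$

**A density bound.** Let $J$ be a set of $k$ indices. The Hessian bound gives $p(t\mid\theta_{-J})\le(\beta/2\pi)^{k/2}$ for $t\in\mathbb R^J$. It also shows that adding $\mathcal N(0,I/\beta)$ noise to $\theta_J$ raises the average of $V$ by at most $k/2$. Jensen's inequality and integration over $\theta_{-J}$ yield
$$p_J(t)\le(e\beta/2\pi)^{k/2}\,\mathbb E\,e^{-\beta|\theta_J-t|^2/2}.$$
Use $-\beta|x|^2/2\le\lambda'x+|\lambda|^2/(2\beta)$, together with the standard bound $\mathbb Ee^{\lambda'(\theta_J-\bar\theta_J)}\le e^{|\lambda|^2/(2\alpha)}$ for strongly log-concave distributions. Taking $\lambda=\alpha(t-\bar\theta_J)/2$ bounds the expectation in the display by $e^{-\alpha|t-\bar\theta_J|^2/4}$. Since $\mathbb E[p(t\mid\theta_{-J})]=p_J(t)$,
$$\mathbb E\big[p(t\mid\theta_{-J})^2\big]^{1/2}\le\prod_{i\in J}w_i(t_i),\qquad w_i(t)=2\sqrt{\beta/2\pi}\;e^{-\alpha(t-\bar\theta_i)^2/8}.\tag{A.15}$$

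On $W_i$, we have $w_i\le2K\pi_i$. Outside $W_i$, we have $|t-\bar\theta_i|\ge1$ and $t^2/2\le\nu^2+(t-\bar\theta_i)^2$. Since $\alpha\ge16$, it follows that $w_i\le(2\eta/d)\pi_i$ there.

**Expansion.** Write $f=b+s$ with $b=\min(f,1)$ and $s\ge0$. By (A.2), $\|b\|_2^2\le3r$ and $\|s\|_1\le3r$. Hence
$$\sum_i\int s_iw_i\,dt\le6r,\qquad\sum_i\int|u_i|w_i\,dt\le4\eta.$$
Apply the upper bound of Lemma 2 to $2b+b^2$, with the coordinates in $J$ set to zero. Then use $-1\le b\le f$ and the lower bound of Lemma 2. This gives
$$\mathbb E\Big[\prod_{j\notin J}(1+b_j)^2\Big]^{1/2}\le Ce^{\sum_{j\notin J}\mathbb Eb_j}\le Ce^{|J|}\,\mathbb E[M_f].\tag{A.16}$$

The difference $\prod_iM_i-M_f$ is the sum, over disjoint sets $S\ne\emptyset$ and $S'$, of
$$\prod_{i\in S}u_i\prod_{i\in S'}s_i\prod_{j\notin S\cup S'}(1+b_j).$$
In each term, condition on $\theta_{-J}$ with $J=S\cup S'$, and apply Cauchy–Schwarz using (A.15) and (A.16). Summing gives
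$$\frac{\mathbb E\big|\prod_iM_i-M_f\big|}{\mathbb E[M_f]}\le Ce^{6er}\big(e^{4e\eta}-1\big).$$
In particular, $\tilde p$ is well defined. The left side bounds $\mathrm{TV}(\tilde p,p_f)$, which proves (A.14) for $\eta\le1$. For $\eta>1$, (A.14) is trivial.

**Transfer.** The proofs of Theorems 1 and 2 apply to all of $\mathcal C$. Moreover, $r_i(f)\le K\,\mathrm{KL}(\tilde\pi_i\|\pi_i)$, and each $a_{ji}$ vanishes outside $W_i$. Both theorems therefore extend by (A.14).

For Theorem 3, perform the truncation and the convex programs with the extra cells included, and evaluate $P$, $\Delta$ and $\hat\Delta$ at the restriction of the distortion to $\Omega$. These restrictions form a convex subset of $\mathcal C_B$, so (A.12) and (A.13) still hold. For Lemma 1, averaging over an extra cell does not increase relative entropy and leaves $f$ unchanged. In both cases, (A.14) accounts for the remaining error. $\square$
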